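\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\bfW}{\boldsymbol{W}}

\title{Long-Tailed PPA-Games: A Sharp Square-Root Threshold\\ for Pure Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Proportional Payoff Allocation Game (PPA-Game), each player picks one resource and shares its payoff in proportion to a player- and resource-specific weight in $[0,1]$. Let $\Lambda=N_0/\epsilon_0$, where $N_0$ is the largest number of players with positive weight on one resource and $\epsilon_0$ is the smallest positive weight. Xu et al.\ proved that a pure Nash equilibrium (PNE) exists if every two resource payoffs differ by a factor above $\Lambda$, and also if all payoffs are equal. We determine how far these guarantees can be improved. First, a factor of $\sqrt{\Lambda}$ already guarantees a PNE, whereas for $\Lambda\ge784$ a factor of $\sqrt{\Lambda}-8$ does not. Second, in the same range of $\Lambda$, best responses can cycle at a factor of $(\Lambda-2)/10$. The original condition is therefore tight up to a constant for convergence, and quadratically loose for existence. Third, with at least four resources, \emph{every} nonconstant payoff vector admits strictly positive weights for which there is no PNE.
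\end{abstract}

\section{Introduction}
Content creators on a recommender platform choose topics and compete for the attention that each topic attracts. \citet{xu2024ppa} model this competition by the PPA-Game. Topics are resources with payoffs $\mu_k$, creator $j$ has quality $w_{j,k}$ on topic $k$, and the creators on a topic divide its payoff in proportion to their qualities. A pure Nash equilibrium (PNE) is a stable assignment of creators to topics.

Such an assignment need not exist~\citep{xu2024ppa,siialov2026}, so one would like to know which patterns of demand guarantee it. \citet{xu2024ppa} identify two. In the \emph{homogeneous resource scenario}, all payoffs are equal. In the \emph{long-tailed resource scenario}, every two payoffs differ by a factor above $\Lambda=N_0/\epsilon_0$, where $N_0$ bounds the number of players with positive weight on a resource and $\epsilon_0$ is the smallest positive weight. The two scenarios lie at opposite extremes. The known counterexamples are individual instances and do not show where either guarantee stops.

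We locate the boundary in both cases. The long-tailed case needs a new existence argument as well as a counterexample. Above the ratio $\Lambda$, every player has a dominant strategy and all improvement paths end. We show that improvement cycles appear within a constant factor of this ratio, so no potential function can improve its order. Equilibria nevertheless survive down to the ratio $\sqrt\Lambda$, and they can disappear within an additive constant of it.

Our contributions are the following.
\begin{itemize}
\item We prove that a PNE exists whenever the decreasingly sorted payoffs satisfy $\mu_k\ge\Lambda\mu_{k+2}$ for all $k$. In particular, consecutive ratios of at least $\sqrt\Lambda$ suffice (Theorem~\ref{thm:exist}).
\item For every $\rho\ge20$, we construct a game with consecutive ratios $\rho$, with $\Lambda\le(\rho+8)^2$, and with no PNE. This determines the long-tail threshold, as a function of $\Lambda$, up to an additive $8$ (Theorem~\ref{thm:lower}).
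\item For every $\rho\ge20$, we construct a best-response cycle in a game with consecutive ratios $\rho$ and $\Lambda\le10\rho+2$ (Theorem~\ref{thm:cycle}).
\item With at least four resources, we show that a payoff vector guarantees a PNE for all weights if and only if it is constant (Theorem~\ref{thm:rigid}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:game} defines the game and states the results. Section~\ref{sec:selection} presents the equilibrium selection behind the existence theorem, and Section~\ref{sec:conclusion} concludes. The counterexamples are in Appendix~\ref{app:examples} and the proofs are in Appendix~\ref{app:proofs}.

\section{Related Works}\label{sec:related}
\paragraph{Proportional Allocation}
The same sharing rule appears in the project games of \citet{bilo2023} and in the discrete ponds dilemma of \citet{gusev2024}. A PNE is known to exist with equal payoffs and with resource-independent weights~\citep{gusev2024,xu2024ppa}, with two resources~\citep{gusev2024}, and with payoff ratios above $\Lambda$~\citep{xu2024ppa}. \citet{siialov2026} extend the two-resource theorem to a broader class of weight-scaled utilities that are nondecreasing in a player's own weight. Theorem~\ref{thm:exist} contains both the two-resource theorem for proportional sharing and the long-tail theorem.

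\paragraph{Non-existence and Cycles}
\citet[Example~A.1]{xu2024ppa} give a game with seven players, four resources and no PNE. \citet{siialov2026} give one with six players, four resources and positive weights, which refutes a conjecture of \citet{gusev2024}. They also show that best responses can cycle in two-resource games of their broader class. Our games without a PNE borrow the pattern of moves from the example of Xu et al. What is new is the choice of weights, which realizes this pattern at nearly the largest possible payoff ratio and for every nonconstant payoff vector.

\paragraph{Monotone Selections}
Monotone selections from best replies are a standard route to equilibria in aggregative games~\citep{kukushkin1994,dubey2006}. In a similar spirit, we construct a monotone selection from the \emph{equilibria} of a group of players who choose between two resources. The algorithms of \citet{gusev2024} and \citet{siialov2026} find one such equilibrium by alternating sweeps in the order of weight ratios. Ours makes one pass in the order of absolute weights, and it controls how the outcome depends on an external load. One step, Lemma~\ref{lem:escort}(b), is a variant of the own-weight comparison in \citet[Lemma~1]{siialov2026}.

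\section{Proportional Payoff Allocation Game}\label{sec:game}
\subsection{Background on Game Theory}
An \emph{improvement step} is a change of strategy by one player that strictly raises her payoff. A \emph{PNE} is a profile with no improvement step. A game has the \emph{finite improvement property} (FIP) if it has no infinite sequence of improvement steps. A \emph{best-response cycle} is a closed sequence of improvement steps in which each mover picks a best response. The FIP implies that a PNE exists, and a best-response cycle rules out the FIP.

\subsection{Game Formulation}
\begin{definition}[PPA-Game~\citep{xu2024ppa}]
There are $N$ players and $K$ resources, with payoffs $\mu_k\in(0,1]$ and weights $w_{j,k}\in[0,1]$. In a profile $\bfpi\in[K]^N$, the \emph{load} of resource $k$ is $W_k=\sum_{j:\pi_j=k}w_{j,k}$. A player $j$ with $\pi_j=k$ receives $\mu_kw_{j,k}/W_k$, or $0$ if $W_k=0$.
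\end{definition}

Preferences are unchanged if all payoffs, or all weights on one resource, are multiplied by a positive constant. As in \citet{xu2024ppa}, we normalize $\max_jw_{j,k}=1$ for each $k$. We put
\[
N_0=\max_k\bigl|\{j:w_{j,k}>0\}\bigr|,\qquad
\epsilon_0=\min\{w_{j,k}:w_{j,k}>0\},\qquad
\Lambda=N_0/\epsilon_0 .
\]
Every load is at most $N_0$. Hence, whatever the other players do,
\begin{equation}\label{eq:range}
\text{a player with $w_{j,k}>0$ receives between $\mu_k/\Lambda$ and $\mu_k$ on resource $k$.}
\end{equation}
We number the resources so that $\mu_1\ge\dots\ge\mu_K$. The game is \emph{$\rho$-long-tailed} if $\mu_k\ge\rho\mu_{k+1}$ for all $k<K$.

Theorem~3.1 of \citet{xu2024ppa} gives a PNE when $\rho>\Lambda$, and its proof gives the FIP. Indeed, by \eqref{eq:range}, every improvement step of a player with a positive payoff then takes her to a resource of smaller index.

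\subsection{Analysis on Pure Nash Equilibrium (PNE)}
\subsubsection{The Long-tailed Resource Scenario}
For existence, it is enough to separate payoffs that are two places apart.

\begin{theorem}[Existence]\label{thm:exist}
If $\mu_k\ge\Lambda\mu_{k+2}$ for all $k\le K-2$, then the PPA-Game has a PNE. In particular, every $\sqrt\Lambda$-long-tailed PPA-Game has a PNE.
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For every real $\rho\ge20$, there is a PPA-Game with $\bfmu=(1,\rho^{-1},\rho^{-2},\rho^{-3})$ and $\Lambda\le(\rho+8)^2$ that has no PNE.
\end{theorem}

\begin{remark}
Since $\rho^2/(\rho+8)^2\to1$, the hypothesis of Theorem~\ref{thm:exist} cannot be relaxed to $\mu_k\ge c\Lambda\mu_{k+2}$ for any constant $c<1$. The game in Theorem~\ref{thm:lower} has at most $\rho+5$ players. The proof also gives a seven-player version with $\Lambda\le6\rho^2$.
\end{remark}

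\subsubsection{Convergence of Improvement Paths}
\begin{theorem}[Cycles at a Linear Ratio]\label{thm:cycle}
For every real $\rho\ge20$, there is a six-player PPA-Game with $\bfmu=(1,\rho^{-1},\rho^{-2})$ and $\Lambda\le10\rho+2$ that has a best-response cycle.
\end{theorem}

Let $\rho_{\mathrm{PNE}}(L)$ be the infimum of all $\rho\ge1$ such that every $\rho$-long-tailed PPA-Game with $\Lambda\le L$ has a PNE. Define $\rho_{\mathrm{FIP}}(L)$ in the same way for the FIP. The three theorems and the FIP above the ratio $\Lambda$ give the following.

\begin{corollary}
For every $L\ge784$,
\[
\sqrt L-8\le\rho_{\mathrm{PNE}}(L)\le\sqrt L
\qquad\text{and}\qquad
\frac{L-2}{10}\le\rho_{\mathrm{FIP}}(L)\le L .
\]
\end{corollary}

\begin{remark}
These bounds concern conditions that, like the one of \citet{xu2024ppa}, depend on the weights only through $N_0/\epsilon_0$. The games in Theorems~\ref{thm:lower} and~\ref{thm:cycle} contain zero weights, as their model allows.
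\end{remark}

\subsubsection{The Homogeneous Resource Scenario}
Equal payoffs guarantee a PNE for all weights~\citep[Theorem~3.2(3)]{xu2024ppa}. With four or more resources, no other payoff vector does.

\begin{theorem}[Only Equal Payoffs Guarantee a PNE]\label{thm:rigid}
Let $K\ge4$ and let $\bfmu\in(0,1]^K$ be nonconstant. Then there is a PPA-Game with payoff vector $\bfmu$, with $2K+4$ players and strictly positive weights, that has no PNE.
\end{theorem}

\begin{remark}
Starting from equal payoffs, an arbitrarily small change in a single payoff destroys the guarantee. At the other extreme, no payoff ratio that is independent of the weights restores it. The theorem is false for $K=2$~\citep{gusev2024}, and we do not settle $K=3$.
\end{remark}

\section{Monotone Equilibrium Selection}\label{sec:selection}
Under the hypothesis of Theorem~\ref{thm:exist}, each player needs to consider only two consecutive resources. We therefore build an equilibrium from the poorest resource upward. The difficulty is that a resource's equilibrium load need not increase with the weight arriving on it, because a small arrival can drive a larger player away. This section gives a selection in which such drops are controlled.

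\subsection{Two-Resource Framework}
Consider players $1,\dots,n$ who choose between a \emph{rich} and a \emph{poor} resource, whose payoffs have ratio $\kappa\ge1$. Player $i$ has weight $a_i>0$ on the rich resource and $b_i>0$ on the poor one. We number the players so that $a_1\ge\dots\ge a_n$. For $S\subseteq[n]$, write $a(S)$ and $b(S)$ for the total weights. Write $S_{<i}=\{m\in S:m<i\}$, and define $S_{\le i}$, $S_{>i}$ and $S_{\ge i}$ likewise.

A function $\psi:[0,b([n])]\to\mathbb R$ is \emph{admissible} if it is nondecreasing and $\psi(s)-s$ is nonnegative and nonincreasing. Fix such a function. When the set $S$ chooses the poor resource, we take the load there to be
\[
x(S)=\psi(b(S)),
\]
and the load on the rich resource to be $t-a(S)$. The parameter $t$ accounts for external load on the rich resource. The function $\psi$ will summarize the reaction of all players further down. Define the strictly increasing functions
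\[
\ell_i(x)=\frac{\kappa a_i}{b_i}\,x-a_i .
\]
A player $i$ on the poor resource, with load $x$ there, is willing to stay exactly when the rich load is at least $\ell_i(x)$.

\begin{observation}[Single Crossing]\label{obs:cross}
Let $i>j$ and $x>0$. If $\ell_i(x)\le\ell_j(x)$, then $a_i/b_i\le a_j/b_j$, and $\ell_i(x')\le\ell_j(x')$ for all $x'\ge x$.
\end{observation}
This holds because $\ell_i-\ell_j$ is affine and equals $a_j-a_i\ge0$ at zero.

\subsection{Algorithm}
We admit a player to the poor resource only if she would be willing to stay there together with all later players who are at least as hard to drive away.

\begin{definition}[Escort]
Let $j\in[n]$ and $R\subseteq[j-1]$. A set $Z\subseteq\{j+1,\dots,n\}$ is an \emph{escort} of $(R,j)$ if every $i\in Z$ satisfies $\ell_i(x)\le\ell_j(x)$ at $x=x(R\cup\{j\}\cup Z)$.
\end{definition}

The empty set is an escort, and by Observation~\ref{obs:cross} a union of escorts is an escort. So there is a largest escort $Z(R,j)$. Put
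\[
H(R,j)=R\cup\{j\}\cup Z(R,j),\qquad
\tau(R,j)=a(H(R,j))+\ell_j\bigl(x(H(R,j))\bigr).
\]
These objects do not depend on $t$.

\begin{algorithm}[ht]
\caption{Monotone Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a real number $t$
\STATE $R\leftarrow\emptyset$
\FOR{$j=1$ \TO $n$}
\STATE \textbf{if} $t\ge\tau(R,j)$ \textbf{then} $R\leftarrow R\cup\{j\}$
\ENDFOR
\STATE \textbf{Output:} the set $S(t)=R$ and the rich load $y(t)=t-a(R)$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:selection}
For every admissible $\psi$, the output of Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $y(t)\ge\ell_i(x(S(t)))$ for all $i\in S(t)$.
\item $y(t)-a_i<\ell_i(x(S(t)\cup\{i\}))$ for all $i\notin S(t)$.
\item $a(S(t))$ is nondecreasing in $t$.
\item $y(t')\le y(t)+\max_{i\in S(t)}a_i$ for all $t'\le t$, where an empty maximum is $0$.
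\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) are the equilibrium conditions. By (iii), more external load pushes more weight off the rich resource. By (iv), the rich load never falls below an earlier value by more than the weight of one departed player. In Theorem~\ref{thm:exist}, a player who gains by moving down to resource $k$ outweighs, on $k$, every player who has left it for $k+1$. Her arrival therefore covers any such drop, and we can take $\psi$ to be the running maximum of the true load.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
In terms of $\Lambda=N_0/\epsilon_0$, the payoff ratio needed to guarantee a PNE in the PPA-Game is $\sqrt\Lambda-O(1)$. The ratio needed to guarantee that all improvement paths converge is $\Theta(\Lambda)$. Between these thresholds a stable assignment always exists, although myopic creators may never reach it. With at least four resources, only equal payoffs guarantee a PNE regardless of the weights. We leave open whether every three-resource game has a PNE, and how the threshold depends on $N_0$ and $\epsilon_0$ separately.

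\clearpage
\appendix

\section{Further Analysis on the Non-existence of PNE}\label{app:examples}
\subsection{A Common Template}
The template has four resources $A,B,C,D$, not necessarily in order of payoff. An \emph{anchor} of a resource is a player whose only positive weight is on that resource. The anchors of resource $k$ have total weight $L_k\ge0$. There are four further players. Each has positive weight on exactly two resources, her \emph{home} and her \emph{refuge}, and each has a \emph{rival}.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Player&1&2&3&4\\
\midrule
Home&$B$&$B$&$C$&$D$\\
Refuge&$A$&$C$&$D$&$B$\\
Rival&4&1&2&3\\
\bottomrule
\end{tabular}
\end{center}
A player's \emph{cost} is the reciprocal of her payoff. Among the profiles in which everyone uses a resource of positive weight, define the following for each player $j\le4$:
\begin{itemize}[noitemsep]
\item $h_j^-$ is her largest cost at home when her rival is not on that resource;
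\item $r_j^-$ and $r_j^+$ are her smallest and largest costs at her refuge;
\item $h_j^+$ is her smallest cost at home when her rival is on that resource.
\end{itemize}

\begin{lemma}\label{lem:chase}
If $h_j^-<r_j^-$ and $r_j^+<h_j^+$ for $j=1,\dots,4$, then the game has no PNE.
\end{lemma}
\begin{proof}
In a PNE everyone uses a resource of positive weight. By the hypothesis, player $j$ is at home if and only if her rival is not on that resource. If player $4$ is on $B$, then $1$ is on $A$, so $2$ is on $B$, so $3$ is on $C$, so $4$ is on $D$. If player $4$ is on $D$, then $1$ is on $B$, so $2$ is on $C$, so $3$ is on $D$, so $4$ is on $B$. Both cases are contradictory.
\end{proof}

\subsection{Two Families of Weights}
We give the weights before normalization. Blank entries are zero.

\begin{example}[Long-tailed payoffs]\label{ex:tail}
Let $\rho\ge20$ and $\theta=(\rho^2+2\rho+4)/\rho^2$, so that $1<\theta<3/2$.
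\begin{center}
\begin{tabular}{ccccc}
\toprule
&$A$&$B$&$C$&$D$\\
\midrule
Payoff&$\rho^3$&$\rho^2$&$1$&$\rho$\\
$L_k$&$\rho(\rho^2+3\rho-\frac52)-(\rho-4)$&$\rho^2+2\rho$&$0$&$\rho$\\
Player 1&$\rho-4$&$\rho-4$&&\\
Player 2&&$\theta$&$1$&\\
Player 3&&&$1/(2\rho)$&$1$\\
Player 4&&$2$&&$2$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}[Arbitrary unequal payoffs]\label{ex:rigid}
Suppose $\mu_A\ge\mu_B$ and $\mu_C>\mu_D$. Put $g=\mu_D/(\mu_C-\mu_D)$, $c=\mu_B/(2\mu_C)$ and $M=2+2g$, and let $\eta>0$ be small.
\begin{center}
\begin{tabular}{ccccc}
\toprule
&$A$&$B$&$C$&$D$\\
\midrule
$L_k$&$\frac{\mu_A}{\mu_B}(1+M+\frac32\eta)-M$&$1$&$1-c\eta/2$&$\eta^2$\\
Player 1&$M$&$M$&&\\
Player 2&&$\eta$&$c\eta$&\\
Player 3&&&$g$&$1$\\
Player 4&&$2\eta$&&$\eta^2$\\
\bottomrule
\end{tabular}
\end{center}
All four anchor loads are positive when $\eta<2/c$.
\end{example}

\section{Omitted Proofs}\label{app:proofs}

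\subsection{Proof of Theorem~\ref{thm:exist}}
This proof uses Theorem~\ref{thm:selection}, which is proved independently in Appendix~\ref{app:selection}. We begin with notation. Put $\mu_{K+1}=0$. Players whose weights are all zero can be placed anywhere, and we ignore them. For every other player $j$, let $k(j)=\min\{k:w_{j,k}>0\}$. For $k<K$, let
\[
E_k=\{j:k(j)=k,\ w_{j,k+1}>0\},
\]
and let $E_0=E_K=\emptyset$. In the \emph{restricted game}, the players of $E_k$ choose between $k$ and $k+1$, and every remaining player $j$ is pinned to $k(j)$. Let $d_k$ be the weight pinned to $k$.

\begin{lemma}\label{lem:restrict}
Every PNE of the restricted game is a PNE of the original game.
\end{lemma}
\begin{proof}
Resource $k(j)$ is available to player $j$, so by \eqref{eq:range} her equilibrium payoff is at least $\mu_{k(j)}/\Lambda$. An excluded resource either has zero weight for her or has index at least $k(j)+2$. In the second case its entire payoff is at most $\mu_{k(j)}/\Lambda$.
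\end{proof}

Let $\sigma_k=\sum_{j\in E_{k-1}}w_{j,k}$. For $s\in[0,\sigma_k]$, let $\mathcal G_k(s)$ be the restricted game among the players with $k(j)\ge k$, with an extra immovable load $s$ on resource $k$. All loads in $\mathcal G_k(s)$ are at most $N_0$, so \eqref{eq:range} still applies.

\begin{lemma}\label{lem:induct}
For each $k\in[K]$, one can choose a PNE of $\mathcal G_k(s)$ for every $s\in[0,\sigma_k]$ so that its total load $\varphi_k(s)$ on resource $k$ satisfies the following.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\varphi_k(s)-s$ is nonnegative and nonincreasing.
\item If $w>0$ and $\mu_kw/(\varphi_k(s)+w)>\mu_{k+1}$, then $\varphi_k(s')\le\varphi_k(s)+w$ for all $s'\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use backward induction on $k$. For $k=K$, everyone is pinned and $\varphi_K(s)=s+d_K$ has both properties.

Let $k<K$ and write $\varphi=\varphi_{k+1}$. On $[0,\sigma_{k+1}]$ define
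\[
\psi(u)=\sup_{0\le u'\le u}\varphi(u').
\]
This function is nondecreasing and $\psi(u)\ge\varphi(u)\ge u$. Let $0\le u<u+w\le\sigma_{k+1}$. By (a) for $k+1$, we have $\varphi(u')\le\varphi(u)+w$ for $u'\in[u,u+w]$. Hence $\psi(u+w)\le\psi(u)+w$, and $\psi$ is admissible. Using (b) for $k+1$ to cover the points $u'\le u$, we also obtain
\begin{equation}\label{eq:heavy}
\frac{\mu_{k+1}w}{\varphi(u)+w}>\mu_{k+2}
\quad\Longrightarrow\quad
\psi(u+w)\le\varphi(u)+w .
\end{equation}

Apply Theorem~\ref{thm:selection} to the players of $E_k$, with $a_i=w_{i,k}$, $b_i=w_{i,k+1}$, $\kappa=\mu_k/\mu_{k+1}$ and this $\psi$. Given $s$, set
\[
t=s+d_k+a(E_k),\qquad S=S(t),\qquad y=y(t),\qquad u=b(S).
\]
Place $S$ on resource $k+1$ and all other players with $k(j)=k$ on resource $k$. Place the players with $k(j)>k$ as in the chosen PNE of $\mathcal G_{k+1}(u)$. The loads on $k$ and $k+1$ are then $\varphi_k(s)=y$ and $\varphi(u)$. The players with $k(j)>k$ face exactly $\mathcal G_{k+1}(u)$, so they cannot improve.

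For $i\in S$, part (i) gives
\begin{equation}\label{eq:stay}
\frac{\mu_ka_i}{y+a_i}\le\frac{\mu_{k+1}b_i}{\psi(u)}\le\frac{\mu_{k+1}b_i}{\varphi(u)}\le\mu_{k+1}.
\end{equation}
The first term is her payoff after deviating and the third is her current payoff, so she cannot improve. Suppose that some $i\in E_k\setminus S$ can improve. Then
\[
\frac{\mu_{k+1}b_i}{\varphi(u)+b_i}>\frac{\mu_ka_i}{y}\ge\frac{\mu_k}{\Lambda}\ge\mu_{k+2}.
\]
By \eqref{eq:heavy}, $\psi(u+b_i)\le\varphi(u)+b_i$. Therefore $y>\kappa a_i\psi(u+b_i)/b_i$, which contradicts (ii). So the profile is a PNE of $\mathcal G_k(s)$.

Since $\varphi_k(s)-s=d_k+a(E_k)-a(S(t))$, property (a) follows from (iii). Finally, let $w$ be as in (b). By \eqref{eq:stay}, $a_i/(y+a_i)<w/(y+w)$, and hence $a_i<w$, for every $i\in S$. Property (b) now follows from (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The restricted game is $\mathcal G_1(0)$. It has a PNE by Lemma~\ref{lem:induct}, and Lemma~\ref{lem:restrict} completes the proof.
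\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We check Lemma~\ref{lem:chase} for Example~\ref{ex:tail}. The table lists each player's costs, multiplied by the stated factor. Write $P=\rho^2+2\rho$ and $Q=\rho^2+3\rho$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\toprule
$j$&Factor&$h_j^-$&$r_j^-$&$r_j^+$&$h_j^+$\\
\midrule
1&$\rho^2(\rho-4)$&$Q-4+\theta$&$Q-\frac52$&$Q-\frac52$&$Q-2$\\
2&$\rho^2\theta=P+4$&$P+2+\theta$&$P+4$&$(P+4)(1+\frac1{2\rho})$&$Q-4+\theta$\\
3&$1$&$1$&$1+1/\rho$&$1+3/\rho$&$1+2\rho$\\
4&$2\rho^2$&$P$&$P+2$&$Q-2+\theta$&$Q$\\
\bottomrule
\end{tabular}
\end{center}
The inequality $r_2^+<h_2^+$ holds because, for $\rho\ge20$,
\[
(P+4)\Bigl(1+\frac1{2\rho}\Bigr)=P+\frac\rho2+5+\frac2\rho<P+\rho-3<Q-4+\theta .
\]
The other seven inequalities are immediate from $\theta<3/2$ and $\rho\ge20$. So there is no PNE, however the anchor loads are divided among players.

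We now normalize. Divide all payoffs by $\rho^3$ and fix an integer $1\le n\le\rho/2$. Split each of $L_A$ and $L_B$ equally among $n$ anchors, and use one anchor on $D$ and none on $C$. Rescale the weights on $A$, $B$ and $D$ so that each anchor has weight $1$. The weights of the other players become
\[
A:\ \frac{n(\rho-4)}{L_A};\qquad
B:\ \frac{n(\rho-4)}{P},\ \frac{n\theta}{P},\ \frac{2n}{P};\qquad
C:\ 1,\ \frac1{2\rho};\qquad
D:\ \frac1\rho,\ \frac2\rho .
\]
Here $\rho^3<L_A<\rho^2(\rho+3)$. All these weights are at most $1$. Those on $B$, $C$ and $D$ are at least $n/\rho^2$, so the weight on $A$ is the smallest. Since $N_0=n+3$,
\[
\Lambda<\frac{n+3}{n}\cdot\frac{\rho^2(\rho+3)}{\rho-4}.
\]
For $n=1$ there are seven players and $\Lambda<6\rho^2$. For $n=\lfloor\rho/2\rfloor$ there are $2n+5\le\rho+5$ players, and $(n+3)/n\le(\rho+4)/(\rho-2)$. Then $\Lambda<(\rho+8)^2$, because
\[
(\rho+8)^2(\rho-2)(\rho-4)-\rho^2(\rho+3)(\rho+4)=\rho\bigl(3\rho(\rho-12)-256\bigr)+512>0
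\]
for $\rho\ge20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}
\begin{proof}
Scale the payoffs to $(\rho^2,\rho,1)$ and take the following weights, with one row per player:
\[
\bfW=\begin{pmatrix}
0&1/\rho&1/3\\
0&0.5/\rho&1/3\\
0&1.2/\rho&1\\
1/(2\rho+0.3)&1&0\\
1&0&0\\
0&1&0
\end{pmatrix}.
\]
Then $N_0=5$ and $\epsilon_0=1/(2\rho+0.3)$, so $\Lambda=10\rho+1.5$. Start from the profile $(3,3,2,2,1,2)$ and make these moves in order.
\begin{center}
\begin{tabular}{cccc}
\toprule
Player&Move&Payoff before&Payoff after\\
\midrule
3&$2\to3$&$1.2\rho/(2\rho+1.2)$&$3/5$\\
2&$3\to2$&$1/5$&$0.5\rho/(2\rho+0.5)$\\
1&$3\to2$&$1/4$&$\rho/(2\rho+1.5)$\\
4&$2\to1$&$\rho^2/(2\rho+1.5)$&$\rho^2/(2\rho+1.3)$\\
3&$3\to2$&$1$&$1.2\rho/(\rho+2.7)$\\
1&$2\to3$&$\rho/(\rho+2.7)$&$1$\\
2&$2\to3$&$0.5\rho/(\rho+1.7)$&$1/2$\\
4&$1\to2$&$\rho^2/(2\rho+1.3)$&$\rho^2/(2\rho+1.2)$\\
\bottomrule
\end{tabular}
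\end{center}
For $\rho\ge20$, every move is a strict improvement. It is a best response because the mover has positive weight on only two resources. The final profile equals the initial one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
We first show how to remove zero weights.

\begin{lemma}\label{lem:positive}
Suppose a PPA-Game has no PNE, every player has some positive weight, and every resource has two anchors. Then, for all sufficiently small $\zeta>0$, replacing each zero weight by $\zeta$ gives a game with no PNE.
\end{lemma}
\begin{proof}
Otherwise one fixed profile $\bfpi$ is a PNE along a sequence $\zeta\to0$. Call a player \emph{native} to a resource if her original weight there is positive. Call a resource \emph{abandoned} if no native player uses it in $\bfpi$.

Suppose some resource is abandoned. Let $\mu^*$ be the largest payoff of an abandoned resource, and let $q$ abandoned resources attain it. Each of their $2q$ anchors can obtain a payoff tending to $\mu^*$ by moving to her own resource. She is not native to her current resource. If that resource is not abandoned, her payoff tends to $0$. If it is abandoned, its payoff is split equally among its users. So each of the $2q$ anchors must be alone on one of the $q$ resources, which is impossible.

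Hence no resource is abandoned. A player who is not native to her resource then has a payoff tending to $0$, while a move to a native resource gives a payoff bounded away from $0$. So all players use native resources. Their payoffs, and the payoffs of their deviations to native resources, are therefore the same as in the original game. All other deviations pay $0$ in the original game. Thus $\bfpi$ is a PNE of that game, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Choose resources $C,D$ with $\mu_C>\mu_D$, and two further resources $A,B$ with $\mu_A\ge\mu_B$. Use the weights of Example~\ref{ex:rigid}. We have $(1+g)/(\mu_Cg)=1/\mu_D$. With $\gamma=c/(2+2g)>0$, the scaled costs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\toprule
$j$&Factor&$h_j^-$&$r_j^-$&$r_j^+$&$h_j^+$\\
\midrule
1&$\mu_BM$&$1+M+\eta$&$1+M+\frac32\eta$&$1+M+\frac32\eta$&$1+M+2\eta$\\
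2&$\mu_B\eta$&$1+3\eta$&$2+c\eta$&$M+c\eta$&$1+M+\eta$\\
3&$\mu_D$&$1-\gamma\eta$&$1+\eta^2$&$1+2\eta^2$&$1+\gamma\eta$\\
4&$2\mu_B\eta$&$\frac{4\mu_B}{\mu_D}\eta$&$1+2\eta$&$1+M+3\eta$&$\frac{2\mu_B}{\mu_D}(\eta^{-1}+2\eta)$\\
\bottomrule
\end{tabular}
\end{center}
The numbers $M$, $c$ and $\gamma$ do not depend on $\eta$. Hence all eight inequalities of Lemma~\ref{lem:chase} hold for sufficiently small $\eta$. Fix such an $\eta$.

Split each of the four anchor loads between two anchors, and give each of the other $K-4$ resources two anchors of its own. The resulting game has $2K+4$ players and still has no PNE. Normalize the weights and apply Lemma~\ref{lem:positive}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selection}}\label{app:selection}
\paragraph{Further Notations}
Whenever a pair $(R,j)$ is fixed, we write
\[
Z=Z(R,j),\qquad H=H(R,j),\qquad x^*=x(H),\qquad y^*=\ell_j(x^*),
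\]
so that $\tau(R,j)=a(H)+y^*$. For fixed $s\ge0$, the quantity $\psi(s+w)-w$ is nonnegative and nonincreasing in $w$. Therefore
\begin{equation}\label{eq:own}
w\mapsto\frac{w}{\psi(s+w)}\quad\text{is nondecreasing for }w>0 .
\end{equation}

\paragraph{Important Lemmas}
The first lemma concerns escorts alone. The second concerns a run of the algorithm.

\begin{lemma}\label{lem:escort}
Fix $j$ and $R\subseteq[j-1]$.
\begin{enumerate}[label=(\alph*)]
\item For $i>j$, we have $\ell_i(x^*)\le y^*$ if and only if $i\in Z$.
\item Let $T\subseteq\{j+1,\dots,n\}\setminus Z$. If $\ell_m(x(R\cup Z\cup T))<y^*$ for all $m\in T$, then $a(T)<a_j$.
\item Let $i\in Z$, $R'\subseteq[i-1]$ and $X=R'\cup Z_{\ge i}$. If $b(X)\le b(H)$, then $\tau(R',i)\le a(X)+y^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Members of $Z$ satisfy the inequality by definition. Conversely, if $i>j$ satisfies it, then $Z\cup\{i\}$ is an escort by Observation~\ref{obs:cross}, so $i\in Z$.

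(b) We may assume $T\ne\emptyset$. Put $\hat x=x(R\cup Z\cup T)$. For $m\in T$, part (a) gives $\ell_m(\hat x)<y^*<\ell_m(x^*)$. Thus $\hat x<x^*$, and so $b(T)<b_j$. Since $a_m\le a_j$,
\[
\frac{\kappa a_m\hat x}{b_m}<y^*+a_m\le y^*+a_j=\frac{\kappa a_jx^*}{b_j}.
\]
Solving for $a_m$ and summing over $T$ gives
\[
a(T)<a_j\cdot\frac{b(T)/\hat x}{b_j/x^*}\le a_j .
\]
The last step is \eqref{eq:own} with $s=b(R\cup Z)$.

(c) Let $V=Z(R',i)\setminus Z$. This set is disjoint from $X$ and from $H$, and $H(R',i)\subseteq X\cup V$. Hence
\[
x(H(R',i))\le x(X\cup V)\le x(H\cup V)=:\bar x .
\]
Also $x^*\le\bar x$. By Observation~\ref{obs:cross}, every $v\in V$ satisfies $\ell_v(\bar x)\le\ell_i(\bar x)$, and every $z\in Z$, including $i$, satisfies $\ell_z(\bar x)\le\ell_j(\bar x)$. So $Z\cup V$ is an escort of $(R,j)$, which forces $V=\emptyset$. Therefore $H(R',i)\subseteq X$ and $x(H(R',i))\le x^*$. It follows that $\tau(R',i)\le a(X)+\ell_i(x^*)\le a(X)+y^*$.
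\end{proof}

\begin{lemma}\label{lem:run}
Fix $t$ and $j$, and let $S=S(t)$ and $R=S_{<j}$.
\begin{enumerate}[label=(\alph*)]
\item If $i\in Z\setminus S$, then $X=S_{<i}\cup Z_{\ge i}$ satisfies $b(X)\le b(H)$ and $t<a(X)+y^*$.
\item If $j\in S$, then $H\subseteq S$. In particular, $S$ contains every escort of $(S_{<j},j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use backward induction on $j$, assuming (b) for all larger indices.

(a) Suppose $b(X)>b(H)$, and let $m$ be the largest element of $X\setminus H$. Then $j<m<i$, $m\in S\setminus Z$, $X_{\le m}=S_{\le m}$ and $X_{>m}\subseteq Z$. By Lemma~\ref{lem:escort}(a), each $z\in X_{>m}$ satisfies $\ell_z(x^*)\le y^*<\ell_m(x^*)$. Since $x(X)\ge x^*$, Observation~\ref{obs:cross} shows that $X_{>m}$ is an escort of $(S_{<m},m)$. It contains $i$, so (b) for $m$ gives $i\in S$, a contradiction. Hence $b(X)\le b(H)$. As the algorithm rejected $i$, Lemma~\ref{lem:escort}(c) gives $t<\tau(S_{<i},i)\le a(X)+y^*$.

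(b) Otherwise, apply (a) to the smallest $i\in Z\setminus S$. Then $X\supseteq H$ and $b(X)\le b(H)$, so $X=H$. This gives $t<a(H)+y^*=\tau(R,j)$, contradicting $j\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
In (i) and (ii), write $S=S(t)$ and $y=y(t)$.

(i) Suppose the claim fails. Let $j$ be the largest member of $S$ with $y<\ell_j(x(S))$, and let $R=S_{<j}$. Every $i\in S_{>j}$ has $\ell_i(x(S))\le y<\ell_j(x(S))$. Thus $S_{>j}$ is an escort of $(R,j)$, and $S\subseteq H$. Since $j$ was accepted,
\[
t\ge a(H)+\ell_j(x(H))\ge a(S)+\ell_j(x(S)).
\]
This says $y\ge\ell_j(x(S))$, a contradiction.

(ii) For $i\notin S$, put $f_i=\kappa a_i\psi(b(S)+b_i)/b_i$. The claim is that $y<f_i$. Suppose it fails. Let $j\notin S$ be the largest index with $y\ge f_j$, and let $R=S_{<j}$.

Consider any $i\in Z\setminus S$. We have $a_i\le a_j$, and $a_i/b_i\le a_j/b_j$ by Observation~\ref{obs:cross}. If $b_i\le b_j$, then $f_i\le f_j$ because $\psi$ is nondecreasing. If $b_i>b_j$, then $f_i\le f_j$ by \eqref{eq:own}. Either way $y\ge f_i$, which contradicts the choice of $j$. So $Z\subseteq S$ and $H\subseteq S\cup\{j\}$. Hence
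\[
\tau(R,j)\le a(S)+a_j+\ell_j(x(S\cup\{j\}))=a(S)+f_j\le t,
\]
and the algorithm would have accepted $j$.

(iii) The algorithm compares $t$ with finitely many fixed numbers, so $S(t)$ is a right-continuous step function. Consider a jump at $t^*$. Let $S^-$ be the value just below $t^*$, and let $S^+=S(t^*)$. Let $j$ be the smallest index on which they differ, and let $R=S^-_{<j}=S^+_{<j}$. Then $j\in S^+\setminus S^-$ and
\[
t^*=\tau(R,j)=a(H)+y^*.
\]
By Lemma~\ref{lem:run}(b), $H\subseteq S^+$. It therefore suffices to prove $a(S^-)<a(H)$.

We first show that $Z\subseteq S^-$. Otherwise let $i$ be the smallest element of $Z\setminus S^-$. Then
\[
X:=S^-_{<i}\cup Z_{\ge i}=R\cup Z\cup T,
\qquad\text{where }T=S^-_{<i}\setminus H\subseteq\{j+1,\dots,i-1\}.
\]
Apply Lemma~\ref{lem:run}(a) and let $t\uparrow t^*$. We obtain $b(X)\le b(H)$ and $t^*\le a(X)+y^*$. The second inequality says $a(T)\ge a_j$, so $T$ is nonempty. Choose $m\in T$ maximizing $\ell_m(x(X))$. By Lemma~\ref{lem:escort}(b), this maximum is at least $y^*$. On the other hand, every $z\in Z$ has $\ell_z(x(X))\le\ell_z(x^*)\le y^*$. Since $X_{\le m}=S^-_{\le m}$ and $X_{>m}\subseteq Z\cup T$, the set $X_{>m}$ is an escort of $(S^-_{<m},m)$. It contains $i$, so Lemma~\ref{lem:run}(b) gives $i\in S^-$, a contradiction.

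We can thus write $S^-=R\cup Z\cup T'$ with $T'\subseteq\{j+1,\dots,n\}\setminus Z$. Suppose $a(T')\ge a_j$. For $t$ just below $t^*$, part (i) gives
\[
\ell_m(x(S^-))\le t-a(S^-)<t^*-a(H)=y^*\qquad\text{for all }m\in T'.
\]
This contradicts Lemma~\ref{lem:escort}(b). So $a(T')<a_j$, which means $a(S^-)<a(H)$.

(iv) If $S(t')=S(t)$, then $y(t')\le y(t)$. Otherwise let $j$ be the smallest index on which the two sets differ, and let $R$ be their common part below $j$. Then $t'<\tau(R,j)\le t$ and $j\in S(t)$. By (i) and Lemma~\ref{lem:run}(b),
\[
y(t)\ge\ell_j(x(S(t)))\ge\ell_j(x(H))=y^*.
\]
It remains to show that $y(t')\le y^*+a_j$. If $Z\subseteq S(t')$, then $H\setminus\{j\}\subseteq S(t')$, and so
\[
y(t')<\tau(R,j)-a(H)+a_j=y^*+a_j .
\]
Otherwise let $i$ be the \emph{largest} element of $Z\setminus S(t')$, and put $X=S(t')_{<i}\cup Z_{\ge i}$. Then $X\setminus\{i\}\subseteq S(t')$. Lemma~\ref{lem:run}(a), applied at $t'$, gives
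\[
y(t')\le t'-a(X)+a_i<y^*+a_i\le y^*+a_j .\qedhere
\]
\end{proof}

\end{document}
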